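\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sR}{\mathsf{R}}

\title{Sampling Equilibria of Highly Smooth, Well-Conditioned\\ Zero-Sum Games with Subpolynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
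\maketitle

\begin{abstract}
We study how many gradient queries are needed to draw one action profile from the equilibrium of an entropy-regularized zero-sum game on $\R^d\times\R^d$. The payoff is smooth and strongly convex-strongly concave with condition number $\kappa$, and queries and arithmetic are exact. The min-max Langevin particle system needs on the order of $\sqrt d$ particles even for quadratic payoffs. We show that polynomial dependence on $d$ can be avoided under higher-order smoothness. For every $\delta>0$ there are $k$ and $C$ such that, if the first $k$ iterated Laplacians of the payoff gradient are bounded by $M$, then $C\kappa^C(Md/\eps)^\delta$ queries suffice for total variation error $\eps$. In particular, $M$ may be any fixed polynomial in $d$, and the interaction need not be weak. Without the Laplacian bound, $C(\kappa/\rho)^C(d/\eps)^\delta$ queries suffice for the game whose payoff is smoothed by Gaussian noise of relative size $\rho$. Both results extend, given full gradients, to strongly monotone general-sum games and to McKean--Vlasov equilibria with strongly convex confinement and convex pair interaction.
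\end{abstract}

%%%%%%%%%%%%%%%%
\section{Introduction}

Zero-sum games with continuous actions model adversarial training, generative modeling and robust decision making. Regularizing such a game by entropy gives the \emph{quantal response equilibrium} of \citet{MP95}, in which each player uses the Gibbs distribution of her payoff averaged over the strategy of her opponent. The equilibrium is an infinite-dimensional object. To play it, however, one only needs a single random action.

\citet{CMWW25} analyze a natural way to produce this action when the payoff is strongly convex-strongly concave. They replace each strategy by $N$ particles and run a min-max Langevin algorithm. An iteration evaluates $N^2$ gradients, so their Corollary on iteration complexity amounts to $\tilde O(\kappa^{12}d^3/\eps^6)$ gradient queries for total variation error $\eps$.

Some power of $d$ is unavoidable for this particle system. Take $V(x,y)=\frac12\|x\|^2+\langle x,y\rangle-\|y\|^2$ at unit temperature. The equilibrium strategy of the first player is $\N(0,I)$. Solving the $2\times2$ Lyapunov equation for the two particle averages shows that one stationary particle has law $\N(0,(1-\frac1{9N})I)$. These laws are almost mutually singular when $N\ll\sqrt d$.

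For a single player the picture changed recently: well-conditioned log-concave distributions can be sampled with $d^{o(1)}$ queries \citep{OAI26}. That algorithm queries the gradient of the target potential. In a game this gradient is not given. It is an expectation under the opponent's strategy, which is defined by another such expectation, and so on. This leads to the question we study:

\begin{center}\itshape
Does sampling an equilibrium require polynomially many queries in the dimension,\\ or is this only the cost of the particle approximation?
\end{center}

\paragraph{Related work}
\citet{WC24} asked whether the mean-field min-max Langevin dynamics converges. It does under strong convexity \citep{CHMR24,CMWW25} and locally \citep{SSMC26,WC26}, but not in general \citep{MPV26}. For the related problem of sampling a McKean--Vlasov stationary law, \citet{KZCEL24} combine propagation of chaos with log-concave samplers, and \citet{TNR25} give a stochastic algorithm that avoids propagation of chaos. Sharp particle errors are studied by \citet{AL26}. All complexity bounds we know for these mean-field problems grow polynomially in $d$.

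For one potential, \citet{OAI26} proves the $d^{o(1)}$ bound assuming only a bounded Hessian; see also \citet{GYHLTC26}. \citet{CDLLN24} prove a logarithmic lower bound for Gaussian targets, which applies to our setting too. We borrow three ideas from \citet{OAI26}: returning an expectation with exact Gaussian noise, computing it recursively along a stationary flow, and removing the last noise by repeated conditioning. Our Proposition~\ref{Prop:Mean} is a variant of that construction, with a self-contained proof. \citet{CCLZ26} also represent unevaluated iterates by Gaussian clouds. We further use skew drifts \citep{MCF15}, the Gaussian Stein kernel \citep{NP09}, collocation \citep{LSV18} and control variates \citep{JZ13}. The new ingredients are Propositions~\ref{Prop:FixedPoint} and~\ref{Prop:Network} and the iteration in Section~\ref{Sec:Algorithm}.

\subsection{Problem Setting}

Let $V\colon\R^d\times\R^d\to\R$ be a payoff, let $\tau>0$, and let $\mathrm{Ent}$ denote differential entropy. We consider the game
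\begin{equation}\label{Eq:Game}
\min_{\mu^X}\max_{\mu^Y}\ \E_{\mu^X\otimes\mu^Y}[V]-\tau\,\mathrm{Ent}(\mu^X)+\tau\,\mathrm{Ent}(\mu^Y).
\end{equation}
Its equilibrium $\bar\nu=\bar\nu^X\otimes\bar\nu^Y$ is characterized by
\begin{equation}\label{Eq:QRE}
\bar\nu^X(x)\propto\exp\big(-\tau^{-1}\E_{\bar\nu^Y}V(x,Y)\big),\qquad
\bar\nu^Y(y)\propto\exp\big(\tau^{-1}\E_{\bar\nu^X}V(X,y)\big).
\end{equation}
An algorithm knows the numerical parameters of the problem and may query $\nabla V$ adaptively. We count queries in the worst case over executions. As in \citet{OAI26}, queries are exact and computation with real numbers is free.

\paragraph{(1) The original game:} Our main result needs a bound $M$ on finitely many iterated Laplacians of $\nabla V$. The cost depends on $M$ only through an arbitrarily small power.

\begin{framed}\noindent
\textbf{Main Result 1:} For smooth strongly convex-strongly concave $V$ satisfying this bound up to an order $k(\delta)$, we sample $\bar\nu$ within total variation $\eps$ using $O_\delta(\kappa^{O_\delta(1)}(Md/\eps)^\delta)$ queries; see Theorem~\ref{Thm:Game}(1).
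\end{framed}

\paragraph{(2) The game with trembles:} Suppose both actions are perturbed by Gaussian noise before the payoff is evaluated. This replaces $V$ by a Gaussian smoothing of $V$, while the oracle still returns $\nabla V$.

\begin{framed}\noindent
\textbf{Main Result 2:} For every smooth strongly convex-strongly concave $V$, we sample the equilibrium of the game with trembles of relative size $\rho$ using $O_\delta((\kappa/\rho)^{O_\delta(1)}(d/\eps)^\delta)$ queries; see Theorem~\ref{Thm:Game}(2).
\end{framed}

We do not obtain a subpolynomial bound for the original game from the Hessian bounds alone.

\paragraph{Organization:}
Section~\ref{Sec:Prelim} gives the assumptions, and Section~\ref{Sec:Main} states the theorems. Section~\ref{Sec:Factories} develops rules for computing with vectors that are seen only through Gaussian noise. Section~\ref{Sec:Algorithm} uses them to build the algorithm, and Section~\ref{Sec:Discussion} lists open questions. The proofs are in the appendix.

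%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{Sec:Prelim}

\subsection{Notation and Definitions}

The letters $\xi$ and $\omega$ denote standard Gaussian vectors. We write $P_\sigma F(x)=\E F(x+\sigma\xi)$ and $\pi_f\propto e^{-f}$. Vectors carry the Euclidean norm and matrices the operator norm, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm of a tensor. Coupling gives
\begin{equation}\label{Eq:W2TV}
\TV\big(\mu*\N(0,I),\nu*\N(0,I)\big)\le W_2(\mu,\nu).
\end{equation}
If $f$ is $\alpha$-strongly convex, the log-Sobolev, Talagrand and Pinsker inequalities give
\begin{equation}\label{Eq:Compare}
\alpha\,W_2(\pi_g,\pi_f)\le\sup\|\nabla g-\nabla f\|,\qquad
\sqrt\alpha\,\TV(\pi_g,\pi_f)\le\sup\|\nabla g-\nabla f\|.
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{As:Game}
The payoff $V$ is $C^2$, with $\nabla^2_{xx}V\succeq\alpha I$, $-\nabla^2_{yy}V\succeq\alpha I$ and $\|\nabla^2V\|\le L$ everywhere, where $0<\alpha\le L$. Moreover $\|\nabla V(0)\|\le\sqrt{\tau Ld}$. We set $\kappa=L/\alpha$.
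\end{assumption}

The last condition only fixes the origin. It can be arranged by running gradient descent-ascent first, as in \citet{CMWW25}.

\begin{assumption}[order $k$, bound $M\ge1$]\label{As:Laplacian}
The function $V$ is $C^{2k+1}$, and
\[
\sup\|\Delta^j\nabla V\|\le M\sqrt{\tau L}\,(L/\tau)^j\qquad\text{for }1\le j\le k.
\]
\end{assumption}

For example, let $\tau=L=1$ and let $V(z)$ be a quadratic plus $\sum_{i\le R}\phi_i(\langle a_i,z\rangle)$, with unknown vectors $\|a_i\|\le1$ and unknown functions $\phi_i$. If the derivatives of the $\phi_i$ of orders $3$ to $2k+1$ are bounded by $B\ge1$, we can take $M=RB$. This covers generalized linear models and smooth two-layer networks of polynomial size. Bounds on the operator norms of the derivatives only give $M=O(d^k)$, which is too large for our purposes.

The proof works for any cost kernel that is monotone in the following sense.

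\begin{assumption}\label{As:Kernel}
The kernel $K\colon\R^d\times\R^d\to\R$ is $C^2$, with $\|\nabla^2K\|\le L$ and $\|\nabla K(0)\|\le\sqrt{\tau Ld}$. The map $(z,z')\mapsto(\nabla_1K(z,z'),\nabla_1K(z',z))$ is $\alpha$-strongly monotone, where $\nabla_1$ is the gradient in the first argument.
\end{assumption}

%%%%%%%%%%%%%%%%
\section{Query Complexity of the Equilibrium Distribution}\label{Sec:Main}

\begin{theorem}\label{Thm:Game}
For every $\delta>0$ there are constants $k$ and $C$ such that the following hold for all $d\ge1$, $\tau>0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item Under Assumptions~\ref{As:Game} and~\ref{As:Laplacian} (order $k$, bound $M$), the equilibrium of~\eqref{Eq:Game} can be sampled within total variation $\eps$ using at most $C\kappa^C(Md/\eps)^\delta$ queries to $\nabla V$.
\item Under Assumption~\ref{As:Game}, for any $\rho\in(0,1]$, the equilibrium of the game with payoff $P_{\rho\sqrt{\tau/L}}V$ can be sampled within total variation $\eps$ using at most $C(\kappa/\rho)^C(d/\eps)^\delta$ queries to $\nabla V$.
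\end{enumerate}
\end{theorem}

An \emph{equilibrium} of a kernel $K$ is a law with finite second moment such that
\[
\bar\nu(z)\propto\exp\big(-\tau^{-1}\E_{\bar\nu}K(z,Z')\big).
\]
Under Assumption~\ref{As:Kernel} there is exactly one. Indeed, couple two solutions of the mean-field Langevin dynamics synchronously, and symmetrize over an independent copy of the pair. This shows that the dynamics contracts $W_2$ at rate $\alpha$, and its stationary laws are the equilibria.

\begin{theorem}\label{Thm:Kernel}
Theorem~\ref{Thm:Game} holds for the equilibrium of a kernel $K$, with Assumption~\ref{As:Kernel} in place of Assumption~\ref{As:Game}, with Assumption~\ref{As:Laplacian} and the smoothing applied to $K$, and with queries to the full gradient $\nabla K$.
\end{theorem}

We prove Theorem~\ref{Thm:Kernel} in Section~\ref{Sec:ProofMain}. Three kernels are of particular interest.
\begin{itemize}
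\item \emph{Zero-sum games.} For $z=(x,y)$, take $K(z,z')=V(x,y')-V(x',y)$. The map in Assumption~\ref{As:Kernel} consists of two copies of the strongly monotone field $(\nabla_xV,-\nabla_yV)$, and the equilibrium equation is~\eqref{Eq:QRE}. So Theorem~\ref{Thm:Kernel} implies Theorem~\ref{Thm:Game}.
\item \emph{General-sum games.} Take $K(z,z')=V_1(x,y')+V_2(x',y)$ for smooth costs such that $(\nabla_xV_1,\nabla_yV_2)$ is strongly monotone. The algorithm needs the full gradients of both costs.
\item \emph{McKean--Vlasov equations.} Take $K(z,z')=U(z)+W(z-z')$, with $U$ smooth and strongly convex, and $W$ smooth, even and convex.
\end{itemize}

%%%%%%%%%%%%%%%%
\section{Computing with Vectors Seen Through Gaussian Noise}\label{Sec:Factories}

The algorithm never learns the mean field accurately. It only draws from Gaussians centered at the quantities it needs.

\paragraph{Conventions.}
We consider families of problems indexed by an integer $n\to\infty$. All bounds are uniform over the instances with a given $n$. We write $a\lesssim b$ for $a\le n^{o(1)}b$. A quantity is \emph{polynomial} if it is $n^{O(1)}$. It is \emph{negligible}, written $\negl$, if it is $O(n^{-p})$ for every fixed $p$. We write $\approx$ for equality up to a negligible error.

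All dimensions, denoted by $D$, are polynomial. Guarantees are required for inputs of polynomial norm. By Markov's inequality they extend to random inputs with polynomial second moment. If a task can be done at cost $n^{\delta+o(1)}$ with error $O(n^{-p})$ for all fixed $\delta,p>0$, then it can be done at cost $\lesssim1$ with negligible error: let $\delta\to0$ and $p\to\infty$ slowly enough. We call this the \emph{diagonal argument}.

A \emph{batch query} consists of $N^2$ gradient queries, where $N\le n$ is the number of particles in Section~\ref{Sec:Algorithm}. A \emph{sample of $x$ at level $\sigma$} is a draw from $\N(x,\sigma^2I)$; the default level is $1$. We can raise the level by adding noise and lower it by averaging independent samples.

\begin{definition}
A \emph{factory} for a map $\Phi$ takes $\lesssim1$ independent samples of an unknown $x$, makes $\lesssim1$ batch queries, and returns a sample of $\Phi(x)$. A vector is \emph{available} if it can be sampled in this way with no input.

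A \emph{Jacobian sampler} for $\Phi$ uses the same resources to prepare a random matrix $\hat H$ with $\E\hat H=\nabla\Phi(x)$ and $\|\hat H\|\lesssim1$. Afterwards, each product of $\hat H$ or $\hat H^\top$ with a known unit vector takes $\lesssim1$ batch queries and has negligible expected error.

In both cases we allow a negligible error in total variation.
\end{definition}

The name follows the Bernoulli factories of \citet{KO94}. Our procedures call subroutines polynomially many times, so by coupling we may treat these calls as exact.

A known matrix $A$ with $\|A\|\lesssim1$ has a factory: apply $A$ to a sample at level $\beta\le1/\|A\|$ and add $\N(0,I-\beta^2AA^\top)$. Factories are closed under sums and tuples of $\lesssim1$ terms. They are also closed under a \emph{bounded} number of compositions, because costs multiply under composition.

\subsection{Gaussian Averages of Gradient Fields}

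\begin{proposition}\label{Prop:Mean}
Let $F\colon\R^D\to\R^D$ be $C^1$, with Lipschitz constant $\lesssim1$ and $\|F(0)\|$ polynomial. Suppose $F(v)$ is available for every known point $v$. Then $P_1F$ has a factory that is valid at every $x$ for which $F\approx\nabla\psi$ in $L^2(\N(x,I))$, where $\psi$ is any $C^1$ function whose gradient has polynomial growth.
\end{proposition}

\begin{lemma}\label{Lem:Hessian}
Let $U$ be $C^2$ with $\|\nabla^2U\|\le1$, and suppose $\nabla U$ can be evaluated exactly with $\lesssim1$ batch queries. Then $P_1\nabla U$ has a Jacobian sampler.
\end{lemma}

The proofs are in Sections~\ref{Sec:ProofMean} and~\ref{Sec:ProofHessian}. By rescaling coordinates, both apply to smoothing radii in $[n^{-o(1)},1]$, which may differ between blocks of coordinates.

\subsection{Fixed Points}

Iterating a contraction to high accuracy takes on the order of $\log n$ steps, and composing that many factories is too expensive. The next result avoids this. It builds a random approximate inverse out of Jacobian samples, and then needs only a bounded number of correction steps. We prove it in Section~\ref{Sec:ProofFixedPoint}.

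\begin{proposition}\label{Prop:FixedPoint}
Let $z\mapsto\phi(z,a)$ be a $C^1$ contraction with constant $1-\gamma$, where $1/\gamma\lesssim1$ and $\|\phi(0,a)\|$ is polynomial. Suppose $\phi$ has a factory, and a Jacobian sampler for its derivative in $z$. Then the map from $a$ to the fixed point has a factory.
\end{proposition}

\subsection{Expectations of Networks}

\begin{definition}
A \emph{gate} with constant $\ell$ is a map $\varphi=P_\sigma\tilde\varphi$, where $\tilde\varphi$ is a smooth $\ell$-Lipschitz gradient field with $\|\tilde\varphi(0)\|$ polynomial, $\sigma\le1$, and $1/\sigma,\ell,1/\ell\lesssim1$. We require $P_{\sigma'}\tilde\varphi$ to have a factory and a Jacobian sampler, uniformly over $0\le\sigma'\le\sigma$.

A \emph{network} with input $a$ is a system with a bounded number of layers $z^1,z^2,\dots$,
\begin{equation}\label{Eq:Network}
z^l=A_la+\sum_{l'\le l}B_{ll'}\,\varphi_{l'}(z^{l'}).
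\end{equation}
Here $\varphi_l$ is a gate with constant $\ell_l$, the matrices are known and have norm $\lesssim1$, and $\|B_{ll}\|\ell_l\le1-\gamma$ with $1/\gamma\lesssim1$.
\end{definition}

The radius $\sigma$ of a gate can be decreased by a subpolynomial factor. Hence gates are closed under sums of two terms, direct sums, and subpolynomial rescaling of the input or output.

\begin{proposition}\label{Prop:Network}
The solution map $S$ of a network has a factory. For every known matrix $A$ with $\|A\|\lesssim1$, so does $a\mapsto\E S(a+A\omega)$.
\end{proposition}

The map $S$ is not a gradient, so Proposition~\ref{Prop:Mean} does not apply directly. However, it is one block of the gradient of $\langle G,S(a)\rangle$. The other block is $\nabla S(a)^\top G$. For Gaussian $G$ we compute this block through a Cayley transform, which keeps every direction of differentiation exactly standard Gaussian. See Section~\ref{Sec:ProofNetwork}.

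%%%%%%%%%%%%%%%%
\section{Analysis of the Corrected Particle Algorithm}\label{Sec:Algorithm}

Rescale so that $\tau=L=1$. In this section $K$ satisfies Assumption~\ref{As:Kernel}, $d\le n$, $1/\alpha\lesssim1$, and one of the following holds.
\begin{itemize}
\item[(A)] For each fixed $j\ge1$, $\sup\|\Delta^j\nabla K\|\le n$ for all large $n$. The target kernel is $K$.
\item[(B)] The target kernel is $P_\rho K$, with $\rho\le1$ and $1/\rho\lesssim1$.
\end{itemize}
Let $\bar\nu=\pi_{\bar f}$ be the equilibrium of the target kernel. We first write both cases in the same form.

\begin{lemma}\label{Lem:Smooth}
There are $\lesssim1$ known numbers $s_j\in(0,1]$ and $c_j$, with $1/s_j\lesssim1$, $\sum c_j=1$ and $\sum|c_j|\le1+\alpha/2$, such that the gradient of
\[
K^\sharp=\sum_jc_jP_{\sqrt{s_j}}K
\]
is uniformly within $\negl$ of the gradient of the target kernel. The kernel $K^\sharp$ has Hessian norm at most $2$ and monotonicity constant at least $\alpha/2$.
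\end{lemma}

We set
\[
b=-\nabla_1K^\sharp,\qquad\sigma^2=\tfrac14\min_js_j,\qquad\lambda=16/\alpha.
\]
Call $f$ \emph{admissible} if $\|\nabla f(0)\|$ is polynomial and $\nabla f=P_\sigma\nabla\tilde f$ with $\frac\alpha2I\preceq\nabla^2\tilde f\preceq3I$.

\subsection{A High-Order Scheme for One Particle}

A \emph{path} is a list of $\lesssim1$ points of $\R^d$, called its nodes. The maps $\nabla f$ and $b$ act on paths node by node.

\begin{lemma}\label{Lem:Scheme}
There are known matrices with $\|\sA\|\lesssim1$ and $\|\sB\|\le(\lambda-\alpha/8)^{-1}$ with the following property. For every admissible $f$ there is a random path $Z^\circ(\omega)$, each node of which has law within $\negl$ of $\pi_f$ in $W_2$, such that
\[
Z^\circ\approx\sA\omega+\sB\big[\lambda Z^\circ-\nabla f(Z^\circ)\big]\qquad\text{in }L^2.
\]
\end{lemma}

The scheme is a collocation version of the Langevin algorithm, closed into a cycle. We apply it to $f^\sharp=\E_{\bar\nu}K^\sharp(\cdot,Z')$. This function is admissible, because monotonicity and $\E\langle Z,\nabla\bar f(Z)\rangle=d$ show that $\bar\nu$ has polynomial second moment. By~\eqref{Eq:Compare}, every node of $Z^\circ$ is within $\negl$ of $\bar\nu$ in $W_2$. Therefore
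\begin{equation}\label{Eq:MF}
Z^\circ(\omega)\approx\sA\omega+\sB\big[\lambda Z^\circ(\omega)+\E_{\omega'}b(Z^\circ(\omega),Z^\circ(\omega'))\big]\qquad\text{in }L^2.
\end{equation}

\subsection{The Iteration}

We approximate the function $Z^\circ$ by functions $Z_r$, starting from $Z_0\equiv0$. In round $r$, draw fresh seeds $\omega_1,\dots,\omega_N$ and keep them fixed from then on. Put $W_j=Z_r(\omega_j)$ and define
\[
\bar b_r(z)=\E_{\omega'}b(z,Z_r(\omega')),\qquad
\Psi_r(z)=\bar b_r(z)-\frac1N\sum_{j}b(z,W_j).
\]
Thus $\Psi_r$ is the error that these $N$ seeds make on the current approximation. We add it as a forcing term to the particle system:
\begin{equation}\label{Eq:Particles}
U_i=\sA\omega_i+\sB\Big[\lambda U_i+\frac1N\sum_jb(U_i,U_j)+\Psi_r(W_i)\Big],\qquad i=1,\dots,N.
\end{equation}
Then $Z_{r+1}(\omega)$ is defined as the solution $z$ of
\begin{equation}\label{Eq:Next}
z=\sA\omega+\sB\Big[\lambda z+\frac1N\sum_jb(z,U_j)+\Psi_r(Z_r(\omega))\Big].
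\end{equation}

\begin{lemma}\label{Lem:Converge}
Equations~\eqref{Eq:Particles} and~\eqref{Eq:Next} are fixed-point equations for contractions with constant $1-\gamma$, where $1/\gamma\lesssim1$. The errors $e_r=\|Z_r-Z^\circ\|_{L^2(\omega)}$ satisfy
\[
\E e_{r+1}^2\lesssim N^{-1}\E e_r^2+\negl.
\]
\end{lemma}

So $n^\delta$ particles reach any polynomial accuracy in a bounded number of rounds. The iteration uses exact expectations, which Section~\ref{Sec:Factories} lets us implement. We always process $N$ paths together, so that the factor $N^2$ in the cost is paid once in total.

\begin{lemma}\label{Lem:Implement}
Fix $r$, and condition on seeds of polynomial norm. Then $(z_i)_{i\le N}\mapsto(\bar b_r(z_i))_{i\le N}$ is a gate with radius $\sigma$.
\end{lemma}

\begin{lemma}\label{Lem:Sample}
Let $f$ be admissible, and suppose $\nabla f=P_\sigma\nabla\tilde f$ is a gate with constant $2$. Then $\pi_f$ can be sampled within total variation $O(n^{-2})$ using $\lesssim1$ batch queries.
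\end{lemma}

We prove the five lemmas of this section in Section~\ref{Sec:ProofsAlg}.

%%%%%%%%%%%%%%%%
\section{Discussion}\label{Sec:Discussion}

For well-conditioned payoffs whose iterated Laplacians are bounded by a fixed polynomial in $d$, the dimension exponent of equilibrium sampling is zero, as it is for a single log-concave distribution. The result concerns query complexity. The constants come from diagonal arguments, and Lemma~\ref{Lem:Hessian} uses extremely small finite differences.

The main open question is whether Assumption~\ref{As:Laplacian} can be removed. We use it only in Lemma~\ref{Lem:Smooth}, to recover the payoff from its Gaussian smoothings at radii $n^{-o(1)}$. Without it, correlations between the payoff and the equilibrium at polynomially small scales can matter. It would also be interesting to make the exponent of $\kappa$ independent of $\delta$, and to combine subpolynomial dependence on $d$ with polylogarithmic dependence on $1/\eps$.

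\begin{thebibliography}{99}\small
\bibitem[Arnese and Lacker(2026)]{AL26} M.~Arnese and D.~Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem[Cai et~al.(2025)]{CMWW25} Y.~Cai, S.~Mitra, X.~Wang, and A.~Wibisono. On the convergence of min-max Langevin dynamics and algorithm. \emph{COLT}, 2025.
\bibitem[Chen et~al.(2026)]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu, and M.~S.~Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem[Chewi et~al.(2024)]{CDLLN24} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J.~ACM}, 2024.
\bibitem[Conger et~al.(2024)]{CHMR24} L.~Conger, F.~Hoffmann, E.~Mazumdar, and L.~Ratliff. Coupled Wasserstein gradient flows for min-max and cooperative games. Preprint, 2024.
\bibitem[Guo et~al.(2026)]{GYHLTC26} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
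\bibitem[Johnson and Zhang(2013)]{JZ13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Keane and O'Brien(1994)]{KO94} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 1994.
\bibitem[Kook et~al.(2024)]{KZCEL24} Y.~Kook, M.~S.~Zhang, S.~Chewi, M.~A.~Erdogdu, and M.~B.~Li. Sampling from the mean-field stationary distribution. \emph{COLT}, 2024.
\bibitem[Lee et~al.(2018)]{LSV18} Y.~T.~Lee, Z.~Song, and S.~Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. Preprint, 2018.
\bibitem[Ma et~al.(2015)]{MCF15} Y.-A.~Ma, T.~Chen, and E.~Fox. A complete recipe for stochastic gradient MCMC. \emph{NeurIPS}, 2015.
\bibitem[McKelvey and Palfrey(1995)]{MP95} R.~McKelvey and T.~Palfrey. Quantal response equilibria for normal form games. \emph{Games Econom. Behav.}, 1995.
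\bibitem[Mourrat and Pillaud-Vivien(2026)]{MPV26} J.-C.~Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
\bibitem[Nourdin and Peccati(2009)]{NP09} I.~Nourdin and G.~Peccati. Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields}, 2009.
\bibitem[OpenAI(2026)]{OAI26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem[Seo et~al.(2026)]{SSMC26} G.~Seo, M.~Shin, P.~Monmarch\'e, and B.~Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
\bibitem[Seymour and Zaslavsky(1984)]{SZ84} P.~Seymour and T.~Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.}, 1984.
\bibitem[Tankala et~al.(2025)]{TNR25} C.~Tankala, D.~Nagaraj, and A.~Raj. Beyond propagation of chaos: a stochastic algorithm for mean field optimization. arXiv:2503.13115, 2025.
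\bibitem[Tropp(2012)]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem[Wang and Chizat(2024)]{WC24} G.~Wang and L.~Chizat. Open problem: convergence of single-timescale mean-field Langevin descent-ascent for two-player zero-sum games. \emph{COLT}, 2024.
\bibitem[Wang and Chizat(2026)]{WC26} G.~Wang and L.~Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
\end{thebibliography}

\appendix

%%%%%%%%%%%%%%%%
\section{Technical Lemmas}

\subsection{Quadrature and Extrapolation}

We use the following case of the theorem of \citet{SZ84}. For each $k$, and for either of the densities $1$ and $2(1-\theta)$ on $[0,1]$, there are nodes $\theta_1,\dots,\theta_m$ whose unweighted average integrates all polynomials of degree at most $2k$ exactly. We call this a \emph{rule of order $k$}.

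Such a rule has more than $k$ distinct nodes, since otherwise it would fail on the square of a polynomial vanishing at them. So every linear functional on polynomials of degree less than $k$ is a linear combination of evaluations at the nodes. By Taylor's theorem, the resulting formulas for integrals have error at most $C_k\sup\|g^{(k)}\|$ on a Hilbert-valued function $g$.

\begin{lemma}\label{Lem:Extrap}
Let $\beta,\gamma\in(0,1]$ with $1/\beta,1/\gamma\lesssim1$. Let $g$ map $[0,\beta]$ into a Hilbert space. Suppose that for some constant $p$ and every fixed $k\ge1$, $\sup\|g^{(k)}\|\le n^p$ for all large $n$. Then:
\begin{enumerate}
\item $g(0)\approx\sum_jc_jg(s_j)$, with $\lesssim1$ terms, $1/s_j\lesssim1$, $\sum c_j=1$ and $\sum|c_j|\le1+\gamma$.
\item $\beta^{-1}\int_0^\beta g$ is within $\negl$ of an average of $\lesssim1$ values of $g$.
\end{enumerate}
The nodes and weights depend only on the assumed bounds.
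\end{lemma}

\begin{proof}
Let $q=n^{-k^{-3/2}}$, where $k\to\infty$ so slowly that the derivative bound holds at order $k$, $q\le\gamma/20$, and $m,C_k\le\log n$. Interpolate at $s_j=\beta q^j$ for $1\le j\le k$. Then $1/s_k=n^{1/\sqrt k}/\beta\lesssim1$. The error at $0$ is at most $n^p\prod s_j\le n^{p-\sqrt k/2}$. The weights $c_j=\prod_{i\ne j}s_i/(s_i-s_j)$ satisfy
\[
|c_j|\le q^{k-j}\prod_{l\ge1}(1-q^l)^{-2},
\]
so $\sum|c_j|\le1+4q$. For the second part, apply a rule of order $k$ on each of $\lceil n^{1/\sqrt k}\rceil$ equal subintervals.
\end{proof}

\subsection{Two Facts about Gaussian Smoothing}

Bessel's inequality for Hermite polynomials gives, for a bounded vector-valued $g$,
\begin{equation}\label{Eq:Bessel}
\|\nabla^lP_\sigma g\|_\HS\le\sqrt{l!}\,\sigma^{-l}\sup\|g\|.
\end{equation}

Next let $F$ have Lipschitz constant $\lesssim1$, and fix $x$ and $\rho\le1$. For standard Gaussian $(y,p)$ and $t^2+u^2<1$, define
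\begin{equation}\label{Eq:h}
h_{t,u}(y,p)=P_{\rho\sqrt{1-t^2-u^2}}F\big(x+\rho(ty+up)\big).
\end{equation}
Let $F_k$ be the Hermite component of degree $k$ of $F(x+\rho\,\cdot)$. The component of degree $k$ of $h_{t,u}$ is a homogeneous polynomial in $(t,u)$. Its $L^2$ norm is $(|t|^2+|u|^2)^{k/2}\|F_k\|_{L^2}$, also for complex $(t,u)$. Hence $h_{t,u}-h_{0,0}$ extends holomorphically to the complex unit ball. By the Poincar\'e inequality its $L^2$ norm there is $\lesssim\sqrt D$. Cauchy's estimates give, for fixed $i+j\ge1$,
\begin{equation}\label{Eq:Cauchy}
\|\partial_t^i\partial_u^jh_{t,u}\|_{L^2}\lesssim\sqrt D\qquad\text{whenever }(1-t^2-u^2)^{-1}\lesssim1.
\end{equation}

\subsection{Time Derivatives Along Stationary Flows}

Call a smooth matrix field $B$ \emph{tame} if $\sup_w\|\nabla^l(B(w)u)\|_\HS\lesssim\|u\|$ for each fixed $l\ge0$ and all constant vectors $u$. For a strongly log-concave $\mu\propto e^{-W}$ on $\R^D$, write
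\[
\partial_i^*=-\partial_i+\partial_iW,\qquad\nabla^*u=\sum_i\partial_i^*u_i,\qquad(\nabla^*B)_i=\sum_j\partial_j^*B_{ij}.
\]

\begin{lemma}\label{Lem:Flow}
Suppose $\nabla^2W$ and $B$ are tame and $B^\top=-B$. Then the flow $\dot w=\nabla^*B(w)$ preserves $\mu$. For $w_0\sim\mu$ and fixed $k\ge1$, $\|\partial_\theta^kw_\theta\|_{L^2}\lesssim\sqrt D$.
\end{lemma}

\begin{proof}
The field is smooth with linear growth, so the flow is global. The $\partial_i^*$ commute, so antisymmetry gives $\nabla^*(\nabla^*B)=0$. This is the invariance of $\mu$.

For a tensor field let $\|\phi\|_l=\sum_{i\le l}\|\nabla^i\phi\|_{L^2(\mu;\HS)}$. By tameness and the Leibniz rule, multiplying one slot of a tensor by $B$ or $\nabla^2W$ has norm $\lesssim1$ for $\|\cdot\|_l$. We also have
\[
\E_\mu(\nabla^*u)^2=\E_\mu\big[\mathrm{tr}(\nabla u\,\nabla u)+u^\top\nabla^2W\,u\big],\qquad
\partial_i\nabla^*u=\nabla^*\partial_iu+(\nabla^2W\,u)_i.
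\]
The first identity is an integration by parts, valid because all fields here have polynomial growth. Induction on $l$ gives $\|\nabla^*u\|_l\lesssim\|u\|_{l+1}$. Summing over the other slots extends this to tensors.

By antisymmetry, the derivative of $\phi$ along the flow is $\mathcal D\phi=\nabla^*(B^\top\nabla\phi)$. Thus $\|\mathcal D\phi\|_l\lesssim\|\phi\|_{l+2}$. By invariance,
\[
\|\partial_\theta^kw_\theta\|_{L^2}=\|\mathcal D^{k-1}\nabla^*B\|_0\lesssim\|B\|_{2k-1}\lesssim\sqrt D.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%
\section{Proofs for the Factories}

\subsection{Proof of Proposition~\ref{Prop:Mean} (Gaussian Averages)}\label{Sec:ProofMean}

We treat an evaluation at a known $v$ as returning $F(v)+\xi$, and count $\xi$ as internal randomness. Put $\chi(x,\rho)=\|F-\nabla\psi\|_{L^2(\N(x,\rho^2I))}$. We prove the following by induction on the fixed integer $j\ge0$.

\medskip\noindent\textbf{Claim.} \emph{For each fixed $a\in(0,1)$ there is $1\le\Gamma\lesssim1$ such that, for all $0<\rho\le1$ and $n^a\le s\le n$, some procedure $\mathcal A_j(\rho,s)$ has these properties.
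\begin{itemize}
\item[(i)] It makes $\lesssim1$ evaluations.
\item[(ii)] For fixed internal randomness, it is Lipschitz in its input with constant $\lesssim1$.
\item[(iii)] Given one sample of $x$ at level $\rho/\Gamma$, its output is within $W_2$ distance $\lesssim\sqrt D\,s^{-j}+\chi(x,\rho)$ of $\N(P_\rho F(x),s^2I)$.
\end{itemize}}

If $\rho\le n^{-j}$, evaluate $F$ at the input and raise the level to $s$. The error is $\lesssim\rho\sqrt D\le\sqrt Ds^{-j}$. This settles $j=0$. Now let $j\ge1$ and $\rho>n^{-j}$. Put $r=e^{-\sqrt{\log n}}$ and $c=\sqrt{1-r^2}$. We build $\mathcal A_j(\rho,s)$ from $\mathcal A_j(r\rho,s)$ and $\mathcal A_{j-1}$.

\medskip\noindent\textbf{(1) An exact identity.}
Let $T_tg(y)=\E g(ty+\sqrt{1-t^2}\,\xi)$ and $F_x(y)=F(x+\rho y)$. Define
\[
A(y)=\int_0^cT_t\nabla F_x(y)\,dt.
\]
We have $T_t\nabla F_k=t^{k-1}\nabla F_k$ and $\nabla^*\nabla F_k=kF_k$. In the notation of~\eqref{Eq:h}, therefore,
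\[
\nabla^*A=\sum_{k\ge1}c^kF_k=h_{c,0}-h_{0,0}.
\]
Take a rule $\theta_1,\dots,\theta_m$ of order $j$ for the uniform density, and let $s_0=s\sqrt{1-1/m}$. Start from a standard Gaussian $w_0=(y_0,p_0)$ and follow
\[
\dot y=-A(y)^\top p/s_0,\qquad\dot p=\big(h_{c,0}(y,p)-h_{0,0}\big)/s_0.
\]
This is $s_0^{-1}\nabla^*B$ for $B=\left(\begin{smallmatrix}0&-A^\top\\A&0\end{smallmatrix}\right)$, which is tame by~\eqref{Eq:Bessel}. By Lemma~\ref{Lem:Flow}, every $w_\theta$ is standard Gaussian and $\|\partial_\theta^kw_\theta\|_{L^2}\lesssim s^{-k}\sqrt D$. In particular,
\begin{equation}\label{Eq:Center}
s_0p_0+\int_0^1h_{c,0}(w_\theta)\,d\theta=P_\rho F(x)+s_0p_1\sim\N(P_\rho F(x),s_0^2I).
\end{equation}

\medskip\noindent\textbf{(2) Finite formulas.}
Replacing the integral in~\eqref{Eq:Center} by $\frac1m\sum_ih_{c,0}(w_{\theta_i})$ costs $\lesssim\sqrt Ds^{-j}$ in $L^2$. With the same error, each displacement $\Delta_i=w_{\theta_i}-w_0$ is a fixed linear combination of $\dot w_{\theta_1},\dots,\dot w_{\theta_m}$.

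The matrix $A$ is nearly symmetric. Indeed, let $g=F_x-\nabla\psi(x+\rho\,\cdot)$. Since $kt^{2k-2}\le(1-t^2)^{-1}$, the Hermite expansion gives $\|T_t\nabla g\|_{L^2(\HS)}\le(1-t^2)^{-1/2}\chi(x,\rho)$, with derivatives in the weak sense. The part of $A$ coming from $\nabla\psi$ is symmetric, so
\[
\|A^\top p-Ap\|_{L^2}\le\pi\,\chi(x,\rho).
\]
Moreover $Ap=\int_0^c\partial_uh_{t,0}\,dt$. By~\eqref{Eq:Cauchy}, Lemma~\ref{Lem:Extrap}(2) applies to this integral, and Lemma~\ref{Lem:Extrap}(1) applies to $u\mapsto(h_{t,u}-h_{t,0})/u$ on $[0,r/2]$.

Together these give an \emph{expansion} of each block $\Delta_i^y,\Delta_i^p$ as a known linear combination of $\lesssim1$ terms $h_{t,u}(w_{\theta_{i'}})$. The coefficients are $\lesssim1/s$, and each term has $0\le t\le c$ and $1-t^2-u^2\ge r^2/2$. The $L^2$ error is $\lesssim\sqrt Ds^{-j}+\chi(x,\rho)$.

\medskip\noindent\textbf{(3) The procedure.}
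Let $\Gamma'$ be the constant of the claim for $j-1$ and $a/2$. Let $Q-1$ bound the number of direct calls to $\mathcal A_{j-1}$ below. It depends only on $j$, $m$ and the length of the expansions, so $Q\lesssim1$. Set $\Gamma=4\sqrt Q\,\Gamma'/r$ and $\beta=r/(4\Gamma)$.

If $X$ is the input, the vectors $X+(\rho\sqrt Q/\Gamma)(\xi_l-\bar\xi)$ for $l\le Q$ are independent samples of $x$ at level $\rho\sqrt Q/\Gamma$. Here $\bar\xi$ is the average of the $\xi_l$. Raise the level of the first to $c\rho$ and call it $v$. Define $y_0=(v-x)/(c\rho)$ and draw $p_0$. The procedure knows $v$ and $p_0$ but not $y_0$. We condition on $w_0$; the other samples of $x$ are independent of it.

We define subroutines $\mathcal B_l(i)$, for $0\le l\le j$, that approximate a sample of $\Delta_i$ at level $\beta$. The subroutine $\mathcal B_0(i)$ returns $\beta\xi$. The subroutine $\mathcal B_{l+1}(i)$ evaluates the expansion of $\Delta_i$ term by term. A term $h_{t,u}(w_{\theta_{i'}})$ is the value of $P_{\rho'}F$, with $\rho'=\rho\sqrt{1-t^2-u^2}$, at the center
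\[
(1-t/c)\,x+(t/c)\,v+\rho u\,p_0+\rho\,(t\Delta_{i'}^y+u\Delta_{i'}^p).
\]
Substitute an unused sample of $x$ and an independent run of $\mathcal B_l(i')$. The resulting level is at most $\rho\sqrt Q/\Gamma+\rho\beta\le\rho'/\Gamma'$. Raise it to $\rho'/\Gamma'$ and call $\mathcal A_{j-1}(\rho',s')$. We choose $s'\le s$ with $s/s'\lesssim1$ so that the linear combination of the outputs has level at most $\beta$ in each block, and then raise the level to $\beta$. Note that $s'\ge n^{a/2}$ for large $n$.

Finally, $h_{c,0}(w_{\theta_i})=P_{r\rho}F(v+c\rho\Delta_i^y)$. For each $i$, sample this center using $\mathcal B_j(i)$, raise the level to $r\rho/\Gamma$, and call $\mathcal A_j(r\rho,s)$. Return $s_0p_0$ plus the average of the $m$ outputs.

\medskip\noindent\textbf{(4) The estimates.}
The recursion in $\rho$ has depth at most $J=j\sqrt{\log n}+1$ and branching number $m$. Since $m^J\lesssim1$, (i) holds.

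Let $L_l$ be the Lipschitz constant of $\mathcal B_l$ in $X$. Then $L_0=0$ and $L_{l+1}\lesssim(1+L_l)/s$, so $L_j\le1$ for large $n$. The inputs passed to $\mathcal A_j(r\rho,s)$ are therefore $2$-Lipschitz in $X$. Since $2^J\lesssim1$, (ii) holds.

For (iii), note that every exact center above satisfies
\begin{equation}\label{Eq:Chi}
\E_{w_0}\,\chi(\text{center},\text{its radius})^2=\chi(x,\rho)^2,
\end{equation}
because $w_\theta$ is standard Gaussian. Let $\epsilon_l$ be the largest, over $i$, root mean square over $w_0$ of the $W_2$ distance between the conditional law of $\mathcal B_l(i)$ and $\N(\Delta_i,\beta^2I)$. Write $\epsilon=\sqrt Ds^{-j}+\chi(x,\rho)$. In each call to $\mathcal A_{j-1}$, first replace the input by an exact sample using (ii), and then use (iii) and~\eqref{Eq:Chi}. The calls are conditionally independent, so their couplings can be combined. This gives
\[
\epsilon_0\lesssim\sqrt D/s,\qquad
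\epsilon_{l+1}\lesssim s^{-1}\big(\epsilon_l+\sqrt Ds^{1-j}+\chi(x,\rho)\big)+\epsilon.
\]
Hence $\epsilon_j\lesssim\epsilon$.

If the last $m$ calls were exact, the output would be $s_0p_0+\frac1m\sum_ih_{c,0}(w_{\theta_i})$ plus independent noise of variance $s^2/m$. By~\eqref{Eq:Center} and $s_0^2+s^2/m=s^2$, this is within $\lesssim\epsilon$ of the target. Suppose (iii) holds at radius $r\rho$ with factor $E$. By (ii), \eqref{Eq:Chi} and $\epsilon_j\lesssim\epsilon$, it then holds at radius $\rho$ with factor $E+n^{o(1)}$. The increment is uniform in $\rho$, and there are at most $J$ radii. This proves the claim. The same couplings show that all evaluation points have polynomial second moments in the situation of the proposition.

\medskip\noindent\textbf{(5) Conclusion.}
Take $\rho=1$ and $s=n^a$. Add unit Gaussian noise to the output and use~\eqref{Eq:W2TV}. Average $\lceil s^2+1\rceil$ independent runs and raise the level to $1$. The cost is $\lesssim n^{2a}$, and the error in total variation is $\lesssim n^{2a}(\sqrt Dn^{-aj}+\chi(x,1))$. We may take $a$ arbitrarily small and then $j$ arbitrarily large, so the diagonal argument finishes the proof.\qed

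\subsection{Proof of Lemma~\ref{Lem:Hessian} (Jacobian Sampler)}\label{Sec:ProofHessian}

We have no modulus of continuity for $\nabla^2U$, so we take finite differences at a random scale. Let $\vartheta=2^{-n}$, $t_i=\vartheta^{2i}$ and $H_i=P_{t_i}\nabla^2U$. Choose $i$ uniformly from $\{1,\dots,2^n\}$ and take a sample $v$ of $x$ at level $\sqrt{1-t_i^2}$. Set $\hat H=H_i(v)$. This matrix is symmetric, has norm at most $1$, and has mean $P_1\nabla^2U(x)$.

To multiply by a unit vector $u$, draw a fresh $v'=v+(t_i^2-t_{i+1}^2)^{1/2}\xi$ and return
\[
\big(\nabla U(v'+\vartheta t_iu)-\nabla U(v')\big)/(\vartheta t_i).
\]
Replacing $\nabla U$ by $P_{t_{i+1}}\nabla U$ changes this by at most $2\vartheta\sqrt D$, and turns it into $\int_0^1H_{i+1}(v'+\theta\vartheta t_iu)u\,d\theta$. Given $(i,v,u)$, each point $v'+\theta\vartheta t_iu$ has law within total variation $\vartheta$ of that of $v'$. So the expected error is at most
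\[
\E\|H_{i+1}(v')-H_i(v)\|_\HS+O(\vartheta\sqrt D),
\]
even if $u$ is chosen adaptively. For a Brownian motion $X$ started at $x$, the sequence $H_i(X_{1-t_i^2})$ is a martingale with Hilbert--Schmidt norm at most $\sqrt D$. Its squared increments sum to at most $D$ in expectation. Averaging over $i$ bounds the first term by $(D2^{-n})^{1/2}$.\qed

\subsection{Proof of Proposition~\ref{Prop:FixedPoint} (Fixed Points)}\label{Sec:ProofFixedPoint}

We omit $a$ from the notation and include its samples in the cost. Let $z^*$ be the fixed point, $R=\lceil n^\delta\rceil$ and $T=\lceil\gamma^{-1}\log^2n\rceil$.

\medskip\noindent\textbf{(1) One correction step.}
Suppose we can sample a vector $z$ at cost $Q\ge1$. Then we can sample its residual $g=\phi(z)-z$ at cost $\lesssim Q$, and $\|g\|\le2\|z-z^*\|$. Define random matrices
\[
M_0=0,\qquad M_{t+1}=I+H_tM_t.
\]
Here $H_t$ is the average of $R$ independent Jacobian samples at the points $z+u_iM_tg$, with $u_i$ independent and uniform on $[0,1]$. Given the past,
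\[
\bar H_t:=\E H_t=\int_0^1\nabla\phi(z+uM_tg)\,du,\qquad\|\bar H_t\|\le1-\gamma.
\]
By the matrix Bernstein inequality \citep{Tro12}, an average of $R$ independent centered $D\times D$ matrices of norm at most $\Lambda$ exceeds $u\le\Lambda$ in norm with probability at most $2De^{-Ru^2/(4\Lambda^2)}$. So $\|H_t\|\le1-\gamma/2$ except with negligible probability. In the analysis we replace $H_t$ by $\bar H_t$ on the exceptional event. Then $\|M_t\|\le2/\gamma$.

Put $z_t=z+M_tg$. Since $\bar H_tM_tg=\phi(z_t)-\phi(z)$,
\[
z_{t+1}=\phi(z_t)+(H_t-\bar H_t)M_tg.
\]
The last term has $L^2$ norm $\lesssim\|g\|/\sqrt R$. The contraction property gives
\begin{equation}\label{Eq:Gain}
\|z_T-z^*\|_{L^2}\lesssim R^{-1/2}\|z-z^*\|.
\end{equation}

\medskip\noindent\textbf{(2) Its cost.}
Once $H_0,\dots,H_{t-1}$ are prepared, a product with $M_t$ or $M_t^\top$ costs $\lesssim R$ batch queries and no samples. To sample $M_tg$, take a sample $\hat g$ of $g$ at level $\beta=\gamma/4$ and return
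\[
M_t\hat g+\big(\tfrac12I-\beta^2M_tM_t^\top\big)^{1/2}\xi+\xi'/\sqrt2.
\]
Since $\|2\beta^2M_tM_t^\top\|\le\frac12$, the binomial series computes the square root up to $\negl$ with $\lceil\log^2n\rceil$ terms. The last noise term turns the numerical errors into a negligible error in total variation.

So each point $z+uM_tg$ can be sampled at cost $\lesssim Q+R$. Preparing all the $H_t$ costs $\lesssim R(Q+R)$ and is done once. Conditionally on these matrices, $z_T$ is a fixed vector that can be sampled repeatedly at cost $\lesssim Q+R$.

\medskip\noindent\textbf{(3) Iteration.}
Start from $z=0$ and repeat the step $k$ times, for a fixed $k$. The sampling cost stays $\lesssim R$, so the total cost is $\lesssim R^2$. By~\eqref{Eq:Gain} and~\eqref{Eq:W2TV}, a sample of the last vector is within total variation $\lesssim R^{-k/2}\|z^*\|$ of $\N(z^*,I)$. The norm $\|z^*\|$ is polynomial, so the diagonal argument applies.\qed

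\subsection{Proof of Proposition~\ref{Prop:Network} (Networks)}\label{Sec:ProofNetwork}

\noindent\textbf{(1) Normal form.}
Let $\mu_l=(1-\gamma/2)/\ell_l$. In~\eqref{Eq:Network}, replace $z^l$ by $\theta^lz^l$ and $\varphi_l$ by $\theta^l\mu_l\varphi_l(\theta^{-l}\,\cdot)$. The gates now have constant $1-\gamma/2$, and the blocks become $\theta^{l-l'}B_{ll'}/\mu_{l'}$. Add a layer $0$ with zero gate, through which the input enters with blocks $\theta^lA_l$. The diagonal blocks have norm at most $1-\gamma/2$. For some $\theta$ with $1/\theta\lesssim1$, the off-diagonal part has norm at most $\gamma/2$.

After renaming $\gamma$, it is therefore enough to treat
\[
z=B(\varphi(z)+a),\qquad\|B\|\le1,
\]
where $\varphi=P_\sigma\tilde\varphi$ is a gate with constant $1-\gamma$. Proposition~\ref{Prop:FixedPoint} gives a factory for its solution $S(a)$.

Raising the zero singular values of $B$ to $2^{-n}$ changes $S(a)$ by $\negl\cdot(1+\|a\|)$. So we may assume that $M=B^{-1}$ exists. With the symmetric matrix $H=\nabla\varphi(S(a))$, we have $\nabla S(a)=(M-H)^{-1}$. The singular values of $M$ are at least $1$, and those of $M-H$ are at least $\gamma$.

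\medskip\noindent\textbf{(2) Derivatives in Gaussian directions.}
For $z=S(a)$, define
\[
\tilde H(g)=\sum_jc_j\,\frac{P_{\sigma\sqrt{1-u_j^2}}\,\tilde\varphi(z+\sigma u_jg)-\varphi(z)}{\sigma u_j}.
\]
By~\eqref{Eq:Cauchy} with $t=0$ and Lemma~\ref{Lem:Extrap}(1), we can choose $u_j\le\frac12$ and $\sum|c_j|\le1+\gamma/2$ so that
\begin{equation}\label{Eq:Surrogate}
\tilde H(g)\approx Hg\quad\text{in }L^2\text{ for standard Gaussian }g,\text{ uniformly in }z.
\end{equation}
The map $\tilde H$ is $(1-\gamma/2)$-Lipschitz in $g$, and its Lipschitz constant in $z$ is $\lesssim1$. It has a factory, and a Jacobian sampler in $g$.

\medskip\noindent\textbf{(3) The Cayley transform.}
Consider the antisymmetric matrices
\[
\sJ=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad
\sH=\begin{pmatrix}0&H\\-H&0\end{pmatrix},\qquad\sR=\sJ-\sH.
\]
Let $G=(G_1,G_2)$ be standard Gaussian and $s\in(0,1]$. The matrix $(s+\sR)(s-\sR)^{-1}$ is orthogonal, so $G^s=(s+\sR)(s-\sR)^{-1}G$ is standard Gaussian as well. It solves
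\[
G^s=(s-\sJ)^{-1}(s+\sJ)G-(s-\sJ)^{-1}\big(\sH G+\sH G^s\big).
\]
The known matrices $(s-\sJ)^{-1}(s+\sJ)$ and $(s-\sJ)^{-1}$ have norm at most $1$.

Replace both products with $\sH$ by the map $(g_1,g_2)\mapsto(\tilde H(g_2),-\tilde H(g_1))$. The result is a fixed-point equation for a $(1-\gamma/2)$-contraction. Its solution $\tilde G^s$ is smooth in $(a,G)$ with Lipschitz constant $\lesssim1$, and it has a factory by Proposition~\ref{Prop:FixedPoint}. Both $G$ and $G^s$ are standard Gaussian, so by~\eqref{Eq:Surrogate} $G^s$ solves the new equation up to $\negl$. Hence $\tilde G^s\approx G^s$ in $L^2$, uniformly in $a$.

Now $(G+G^s)/(2s)=(s-\sR)^{-1}G$. The $k$th derivative in $s$ of the right side has norm at most $k!\,\gamma^{-k-1}\|G\|$. At $s=0$, its first block is $(M-H)^{-\top}G_2=\nabla S(a)^\top G_2$. By Lemma~\ref{Lem:Extrap}(1), a linear combination $S^\dagger(a,G)$ of the first blocks of $(G+\tilde G^{s_j})/(2s_j)$ satisfies
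\[
S^\dagger(a,G)\approx\nabla S(a)^\top G_2\quad\text{in }L^2(G),\text{ uniformly in }a.
\]
The map $S^\dagger$ has a factory and Lipschitz constant $\lesssim1$.

\medskip\noindent\textbf{(4) Conclusion.}
Define
\[
F(\omega,G_1,G_2)=\big(A^\top S^\dagger(a+A\omega,G),\ 0,\ S(a+A\omega)\big),\qquad
\psi(\omega,G_1,G_2)=\langle G_2,S(a+A\omega)\rangle.
\]
Then $F\approx\nabla\psi$ in $L^2(\N(0,I))$. Given samples of $a$, we can sample $F$ at any known point. Proposition~\ref{Prop:Mean} at $x=0$ returns a sample of $\E F$, whose last block is $\E S(a+A\omega)$.\qed

%%%%%%%%%%%%%%%%
\section{Proofs for the Corrected Particle Algorithm}\label{Sec:ProofsAlg}

\subsection{Proof of Lemma~\ref{Lem:Smooth} (The Smoothed Kernel)}

In case (B) take the single term $P_\rho K$. In case (A), the $j$th derivative of $s\mapsto P_{\sqrt s}\nabla K(w)$ is $2^{-j}P_{\sqrt s}\Delta^j\nabla K(w)$. So Lemma~\ref{Lem:Extrap}(1) applies with $\gamma=\alpha/2$, uniformly in $w$.

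Smoothing preserves the Hessian bound and the monotonicity constant. The map in Assumption~\ref{As:Kernel} is $\sqrt2$-Lipschitz, and the negative $c_j$ have total size at most $\alpha/4$. So the monotonicity constant of $K^\sharp$ is at least $\alpha-\sqrt2\alpha/4\ge\alpha/2$.\qed

\medskip
Assumption~\ref{As:Kernel} implies $\alpha I\preceq\nabla^2_{11}K\preceq I$. By the same argument, the Hessian of $K^\sharp$ in its first argument lies between $\frac\alpha2I$ and $2I$, and this remains true if the smoothing variances are changed.

\subsection{Proof of Lemma~\ref{Lem:Scheme} (The High-Order Scheme)}

Take a rule $\theta_1,\dots,\theta_m$ of order $k$ for the density $2(1-\theta)$. Choose a matrix $(a_{ij})$ such that $\sum_ja_{ij}g(\theta_j)=2\int_0^{\theta_i}(\theta_i-\theta)g(\theta)\,d\theta$ for polynomials of degree less than $k$. Put
\[
h=n^{-1/\sqrt k},\qquad\eta=h^2/2,\qquad T=\lceil(\eta\alpha)^{-1}\log^2n\rceil.
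\]
By~\eqref{Eq:Bessel}, $\nabla^2f$ is tame. Lemma~\ref{Lem:Flow} therefore applies to $\ddot x=-\nabla f(x)$, with $\mu=\pi_f\otimes\N(0,I)$ and constant $B$. Let $k\to\infty$ so slowly that:
\begin{itemize}
\item $m$, $\|a\|$ and $C_k$ are at most $\log n$, and $\lambda^3\eta\log n\to0$;
\item the derivative of order $k+2$ of the stationary trajectory has $L^2$ norm at most $n\sqrt d$.
\end{itemize}

\noindent\textbf{(1) The exact path.}
Let $\Xi_p(x)$ be the position at time $h$ when starting from $(x,p)$. The difference $e$ of two trajectories with the same $p$ solves $\ddot e=-H(t)e$ with $\dot e(0)=0$ and $\frac\alpha2I\preceq H(t)\preceq3I$. So $e(h)=(I-\eta\bar H+O(\eta^2))e(0)$, where $\bar H$ is an average of $H(t)$. Hence $\Xi_p$ is a $(1-\eta\alpha/4)$-contraction.

For $\omega=(p_l)_{l\in\mathbb Z/T}$, let $(x_l)$ be the unique periodic solution of $x_{l+1}=\Xi_{p_l}(x_l)$. It has polynomial second moments. Let $Z^\circ_{l,i}$ be the position at time $h\theta_i$ when starting from $(x_l,p_l)$.

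Apply the $T-1$ maps $\Xi_{p_{l+1}},\dots,\Xi_{p_{l-1}}$ in this order to an independent draw from $\pi_f$. The result has law $\pi_f$, is independent of $p_l$, and is within $\negl$ of $x_l$ in $L^2$. So $(x_l,p_l)$ is within $\negl$ of $\mu$ in $W_2$. This proves the claim about the nodes.

\medskip\noindent\textbf{(2) The equations.}
Consider the linear system
\[
z_{l,i}=x_l+h\theta_ip_l+\eta\sum_ja_{ij}(u-\lambda z)_{l,j},\qquad
x_{l+1}=x_l+hp_l+\frac\eta m\sum_j(u-\lambda z)_{l,j}.
\]
With $z=Z^\circ$ and $u=\lambda z-\nabla f(z)$, these are the quadrature formulas for the exact trajectory. Under $\mu$ their residuals have $L^2$ norm at most $C_kh^{k+2}n\sqrt d=\negl$. The residuals are Lipschitz in $(x_l,p_l)$, so they are negligible for our path too.

It remains to solve the system for $(x,z)$ given $(p,u)$. Use the norms $\|x\|^2=\sum_l\|x_l\|^2$ and $\|z\|^2=\frac1m\sum_{l,i}\|z_{l,i}\|^2$, and let $e_{l,i}=z_{l,i}-x_l$. The second equation reads
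\[
x_{l+1}=(1-\eta\lambda)x_l+hp_l+\frac\eta m\sum_j(u-\lambda e)_{l,j}.
\]
The cyclic shift is an isometry, so the two equations give
\[
\lambda\|x\|\le\|u\|+\lambda\|e\|+\frac h\eta\|p\|,\qquad
\|e\|\le\eta\|a\|\big(\|u\|+\lambda\|z\|\big)+h\|p\|.
\]
With $\zeta=2\lambda\eta\|a\|$ and $\|z\|\le\|x\|+\|e\|$, we obtain
\[
(1-\zeta)\lambda\|z\|\le(1+\zeta)\|u\|+(2\lambda h+h/\eta)\|p\|.
\]
So the system has a unique solution $z=\sA\omega+\sB u$, with $\|\sA\|\lesssim1$. Since $\zeta=o(\alpha/\lambda)$, we have $\|\sB\|\le(\lambda-\alpha/8)^{-1}$. Residuals enter these estimates in the same way as $hp$, so they change $z$ negligibly.\qed

\subsection{Proof of Lemma~\ref{Lem:Converge} (Convergence of the Iteration)}

Let $K_N(\bz,\bz')=\frac1N\sum_{i,j}K(z_i,z_j')$, summed over the nodes of the paths, and define $K_N^\sharp$ likewise. Summing quadratic forms shows $\|\nabla^2K_N\|\le1$ and $\|\nabla^2K_N^\sharp\|\le2$.

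The interaction in~\eqref{Eq:Particles} is the field $\bz\mapsto-\nabla_1K_N^\sharp(\bz,\bz)$, which is $2\sqrt2$-Lipschitz. Pairing the terms $(i,j)$ and $(j,i)$ shows that its negative is $\frac\alpha2$-strongly monotone. For zero-sum games this is the monotonicity observed by \citet{CMWW25}. After adding $\lambda\bz$, the squared Lipschitz constant is at most $\lambda^2-\lambda\alpha+8\le(\lambda-\alpha/4)^2$. The bracket in~\eqref{Eq:Next} is a gradient field in $z$ with constant at most $\lambda-\alpha/2$. So both equations contract with constant $(\lambda-\alpha/4)/(\lambda-\alpha/8)$.

Condition on the earlier rounds, and define
\[
g(\omega,\omega')=b(Z_r(\omega),Z_r(\omega'))-b(Z^\circ(\omega),Z^\circ(\omega')),\qquad
\zeta(\omega)=\frac1N\sum_jg(\omega,\omega_j)-\E_{\omega'}g(\omega,\omega').
\]
Then~\eqref{Eq:MF} can be rewritten as
\begin{equation}\label{Eq:Rewrite}
Z^\circ(\omega)\approx\sA\omega+\sB\Big[\lambda Z^\circ(\omega)+\frac1N\sum_jb(Z^\circ(\omega),Z^\circ(\omega_j))+\Psi_r(Z_r(\omega))+\zeta(\omega)\Big],
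\end{equation}
with the same residual, which is a function of $\omega$ alone.

Both $g(\omega,\omega')$ and $g(\omega,\omega)$ have second moment $O(e_r^2)$. For a fresh $\omega$, $\zeta(\omega)$ is an average of $N$ conditionally independent centered terms. For $\omega=\omega_i$ the same holds apart from the term $j=i$. In both cases $\E\|\zeta\|^2=O(e_r^2/N)$.

Compare~\eqref{Eq:Rewrite} at $\omega_1,\dots,\omega_N$ with~\eqref{Eq:Particles}. By contraction,
\[
\frac1N\sum_i\E\|U_i-Z^\circ(\omega_i)\|^2\lesssim e_r^2/N+\negl.
\]
Now compare~\eqref{Eq:Rewrite} at a fresh $\omega$ with~\eqref{Eq:Next}. Since $b$ is Lipschitz in its second argument, $\E e_{r+1}^2$ obeys the same bound.\qed

\subsection{Proof of Lemma~\ref{Lem:Implement} (Implementation of the Iteration)}

Let $K_\oplus(\bz,\bz')=\sum_iK(z_i,z_i')$, again summed over nodes. The gradients of $K_N$ and $K_\oplus$ are $1$-Lipschitz and take $\lesssim1$ batch queries. Both constructions commute with Gaussian smoothing.

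For $0\le\sigma'\le\sigma$, let $K^{\sigma'}$ be $K^\sharp$ with each variance $s_j$ in the first argument lowered to $s_j-\sigma^2+\sigma'^2$. Thus $K^\sigma=K^\sharp$. All variances stay above $s_j/2$ even if they are lowered by a further $\sigma^2$. By Proposition~\ref{Prop:Mean} and Lemma~\ref{Lem:Hessian}, the full gradients $\nabla K_N^{\sigma'}$ and $\nabla K_\oplus^{\sigma'}$ are gates. Consequently, whenever $(u_j)_{j\le N}$ is available,
\begin{equation}\label{Eq:Empirical}
(z_i)_i\mapsto\Big(\frac1N\sum_jb(z_i,u_j)\Big)_i\quad\text{is a gate.}
\end{equation}

In the rest of the proof, $Z_r$, $\bar b_r$ and $\Psi_r$ act on $N$ arguments in parallel. We show by induction that $Z_r$ is a layer of a network whose input is its seeds, and that $\bar b_r$ is a gate. The first statement is trivial for $r=0$. Note that any layer can be copied into a later layer with a different gate, by repeating its right-hand side.

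Suppose $Z_r$ is a layer of a network. Append a layer holding $(\bz,Z_r)$, with $\bz$ a further input and with gate $\nabla K_\oplus^{\sigma'}$. Append another layer holding the first block of the value of this gate. By Proposition~\ref{Prop:Network}, the map
\[
\bz\mapsto-\E_{\omega'}\nabla_1K_\oplus^{\sigma'}(\bz,Z_r(\omega'))
\]
has a factory. To obtain a Jacobian sampler, draw $\omega'$, so that $Z_r(\omega')$ is available, and use the first diagonal block of the Jacobian sampler of $-\nabla K_\oplus^{\sigma'}$. The displayed map is $P_{\sigma'}$ applied to the same map with $\sigma'=0$, which is a $2$-Lipschitz gradient field. At $\sigma'=\sigma$ it equals $\bar b_r$. So $\bar b_r$ is a gate.

The vector $(W_j)_j$ is available by Proposition~\ref{Prop:Network}. By~\eqref{Eq:Empirical}, $\Psi_r$ is a gate, and so $(\Psi_r(W_i))_i$ is available. The contraction in~\eqref{Eq:Particles} has a factory and a Jacobian sampler, both obtained from $\nabla K_N^\sharp$. By Proposition~\ref{Prop:FixedPoint}, $(U_j)_j$ is available.

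Finally, append to the network for $Z_r$ a copy of that layer with gate $\Psi_r$, and then the layer~\eqref{Eq:Next}. By~\eqref{Eq:Empirical}, the gate of this last layer is $z\mapsto\lambda z+\frac1N\sum_jb(z,U_j)$. It has constant $\lambda-\alpha/2$, and the diagonal block is $\sB$. So $Z_{r+1}$ is a layer of a network.\qed

\subsection{Proof of Lemma~\ref{Lem:Sample} (Drawing the Final Sample)}

Let $g$ be admissible with $\nabla g$ a gate. The equation $z=\sA\omega+\sB[\lambda z-\nabla g(z)]$ is a network. Draw $\omega$ and sample the first node of its solution. By Lemma~\ref{Lem:Scheme}, contraction and~\eqref{Eq:W2TV}, the result is within $\negl$ of $\pi_g*\N(0,I)$ in total variation.

With $g=f$ this gives $v_0=X+\xi$, where $X\sim\pi_f$. Suppose we hold $v_l=X+\varsigma\xi$ with $\varsigma^2=2^{-l}$. Given $v_l$, the vector $(X-v_l)/\varsigma$ has potential
\[
g(u)=\tfrac12\|u\|^2+f(v_l+\varsigma u).
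\]
Its gradient is $P_\sigma$ applied to $u\mapsto u+\varsigma(P_{\sigma\sqrt{1-\varsigma^2}}\nabla\tilde f)(v_l+\varsigma u)$. So $g$ is admissible and $\nabla g$ is a gate, uniformly in $l$.

Draw $w\sim\pi_g*\N(0,I)$. Then $(v_l,v_l+\varsigma w)$ has the law of two conditionally independent samples of $X$ at level $\varsigma$. Their average $v_{l+1}$ has law $\pi_f*\N(0,2^{-l-1}I)$. We stop when $\varsigma\le n^{-2}/\sqrt d$, which takes $O(\log n)$ steps.

Since $f$ is $2$-smooth and $\E_{\pi_f}\nabla f=0$, the relative entropy between $\pi_f$ and its translate by $v$ is at most $\|v\|^2$. By Pinsker's inequality, $\TV(\pi_f*\N(0,\varsigma^2I),\pi_f)\le\varsigma\sqrt d\le n^{-2}$.\qed

\subsection{Proof of Theorem~\ref{Thm:Kernel} (Query Complexity)}\label{Sec:ProofMain}

\noindent\textbf{(1) The asymptotic statement.}
Work in the setting of Section~\ref{Sec:Algorithm}. Fix $\delta'\in(0,1)$ and take $N=\lceil n^{\delta'}\rceil$. The error $e_0$ is polynomial. By Lemma~\ref{Lem:Converge}, there is a fixed $r$ with $\E e_r^2\le n^{-9}$ for large $n$. So, except with probability $O(n^{-3})$, the seeds have polynomial norm and $e_r\le n^{-3}$.

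On this event, let $f(z)=\E K^\sharp(z,Z')$, where $Z'$ is the first node of $Z_r(\omega')$. The law of $Z'$ is within $n^{-3}+\negl$ of $\bar\nu$ in $W_2$. By Lemma~\ref{Lem:Smooth},
\[
\sup\|\nabla f-\nabla\bar f\|\le2n^{-3}+\negl,
\]
so $\TV(\pi_f,\bar\nu)\le n^{-2}$ by~\eqref{Eq:Compare}.

The function $f$ is admissible, and $-\nabla f$ is a direct summand of the gate in Lemma~\ref{Lem:Implement}. By Lemma~\ref{Lem:Sample} we can sample $\pi_f$ with $\lesssim1$ batch queries. For large $n$ the total error is at most $1/n$, and the number of gradient queries is $n^{2\delta'+o(1)}$.

\medskip\noindent\textbf{(2) Uniform constants.}
Fix $\delta>0$. Let $Q_k(n)$ be the worst-case number of queries needed for error $1/n$, over instances with $d\le n$ and $\kappa\le n^{1/k}$ that satisfy Assumption~\ref{As:Laplacian} with order $k$ and bound $n$.

Suppose that for every $k$ there are arbitrarily large $n$ with $Q_k(n)>n^\delta$. Choose such values $n_1<n_2<\cdots$, one for each $k$. These classes form a family of type (A). This contradicts step (1) with $\delta'<\delta/2$.

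So there are $k$ and $n_0$ such that $Q_k(n)\le n^\delta$ for all $n\ge n_0$. Taking $n=\lceil\max\{n_0,\kappa^k,Md/\eps\}\rceil$ proves the first part of the theorem. The second part follows in the same way from case (B), using the classes with $\kappa/\rho\le n^{1/k}$.\qed

\end{document}
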